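# Blind Approximation of Convex Sets with an Asymptotically Minimal Number of Probings

Claude

*Autonomous unpublished manuscript*

*Abstract*—**An unknown convex body in $\mathbb R^d$ is examined by exact hyperplane probings, each revealing one value of its support function, until the circumscribed polytope is certain to lie within Hausdorff distance $\delta$ of it. A deterministic strategy is given which, for every fixed body, uses $(\gamma_{d-1}\int\sqrt\rho+o(1))\,\delta^{-(d-1)/2}$ probings as $\delta\to0$. Here $\rho$ is the product of the principal radii of curvature, integrated over all directions, and $\gamma_{d-1}$ depends only on the dimension. No smoothness is assumed. A lower bound with the same leading term holds even for a strategy that is told the body in advance and only has to verify it. In the plane the constant is evaluated: a certified approximation with precision $\varepsilon$ to any fixed convex set of perimeter $L$ is found with at most $(1+o(1))\sqrt{\pi L/(2\varepsilon)}$ probings. This matches the lower bound of Lindenbaum and Bruckstein, constant included.**

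## I. Introduction

A convex object can be examined by pushing a flat plate against it. One picks a direction, brings in a hyperplane normal to it, and records where the hyperplane stops. Such a *probing* gives a supporting hyperplane but not the point of contact. We ask how many probings are needed before the shape is known to a prescribed precision.

Geometric probing began with the exact reconstruction of polygons, by Cole and Yap [3] for point probes and by Li [9], among others, for line probes. Lindenbaum and Bruckstein [10] dropped the assumption of polygonality and asked for a *certified approximation*: a set that the answers prove to be within Hausdorff distance $\varepsilon$ of the object. For a planar convex set of perimeter $L$, their main theorem gives an upper bound asymptotic to
$$\sqrt{\pi/8}\,\sqrt{L/\varepsilon}\,\log_2(L/\varepsilon).$$
They also showed that a disc requires asymptotically at least $\sqrt{\pi L/(2\varepsilon)}$ probings. They left open both the gap between these bounds and the extension to higher dimensions.

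The closest later work is that of Richardson [12], who removed the logarithm in the plane and obtained an error of order $1/N^2$ from $N$ line probings. When contact points are also revealed, the same order is achieved by the sandwich algorithms analyzed by Rote [14]. Adaptive methods using contact points in higher dimensions, and their efficiency, have been studied by Kamenev and his coauthors; see [6]. Daskalakis, Diakonikolas and Yannakakis [4] compared the number of probings with the size of the best approximating polygon. They showed that the worst-case ratio is $\Omega(\log\log(L/\varepsilon))$ for every algorithm.

Exact leading terms are known for a different problem, the best approximation of a *given smooth* body by polytopes with few vertices or facets. They are due to McClure and Vitale [11] in the plane, and to Schneider [15], Gruber [8] and Böröczky [2] in general. To our knowledge, no exact leading term has been established for blind probing.

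This paper establishes one. We require that the polytope cut out by the probings be provably within distance $\delta$ of the body $S\subset\mathbb R^d$. We give one deterministic strategy, which knows only $d$ and $\delta$, and which for every fixed $S$ uses
$$\bigl(\gamma_{d-1}\Phi(S)+o(1)\bigr)\,\delta^{-(d-1)/2}\ \text{ probings},\qquad \Phi(S)=\int_{|u|=1}\sqrt{\rho(u)}\,du. \tag{1}$$
The function $\rho$ is the product of the principal radii of curvature, which exists almost everywhere for every convex body. We also prove that no set of directions, however chosen, has a smaller leading term. Thus, when $\Phi(S)>0$, blind probing is asymptotically no more expensive than verification.

In the plane, our requirement with $\delta=2\varepsilon$ is equivalent to that of [10], and (1) becomes
$$\frac{1}{2\sqrt\varepsilon}\int_0^{2\pi}\!\sqrt{\rho}\,d\theta+o(\varepsilon^{-1/2})\ \le\ \sqrt{\frac{\pi L}{2\varepsilon}}+o(\varepsilon^{-1/2}).$$
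For each fixed set, the factor $\log_2(L/\varepsilon)$ in the bound of [10] is therefore replaced by $2+o(1)$, and the disc shows that 2 cannot be lowered.

The $o(1)$ terms depend on the body. The strategy also satisfies a bound of the optimal order uniformly over all bodies, but we claim no novelty for that order and do not optimize its constant. The number $\gamma_{d-1}$ is defined by an extremal problem, which we solve only for $d=2$. Answers are exact, and only probings are counted, not computation.

Comparing a body locally with a paraboloid is the standard method of [8], [11], [15]. The covering in Section V is a version, for functions, of coverings by Macbeath regions [7], counted in the dual space in the spirit of Dudley [5] and Arya *et al.* [1].

Section II treats the paraboloid and Section III formulates the problem. The lower bound is proved in Section IV. Section V shows how to deal cheaply with a small set of directions. The strategy is described in Section VI and analyzed in Section VII, and open problems close the paper.

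## II. Recovering a Paraboloid from Samples

Throughout, $n=d-1\ge1$, $q(x)=|x|^2/2$ for $x\in\mathbb R^n$, and $Q_r=[-r,r]^n$. We write $|E|$ for volume, $\#D$ for cardinality, and $\partial g(x)$ for the set of subgradients of $g$ at $x$. Convex functions are real valued.

*Definition:* A finite set $D\subset\mathbb R^n$ is a *design of radius $r$* if any two convex functions on $\mathbb R^n$ that equal $q$ on $D$ differ by at most 1 on $Q_r$. Let $\gamma_n$ be the infimum of $\#D/(2r)^n$ over all $r>0$ and all designs of radius $r$.

Let $\Lambda_b=(b/\sqrt n)\mathbb Z^n$ be the lattice whose cubes have diameter $b$.

*Lemma 1:* Let $g$ be convex and equal to $q$ at all points of $\Lambda_b$ within distance $2b$ of $x$. Then
$$-\tfrac38b^2\le g(x)-q(x)\le\tfrac18b^2,\qquad |a-x|\le b\quad\text{for all }a\in\partial g(x).$$

*Proof:* Let $|z-x|\le b$, and write $z$ as a convex combination of the vertices of a lattice cube. These vertices lie on a sphere of radius $b/2$, so convexity gives $g(z)\le q(z)+b^2/8$. If $y$ is a lattice point nearest to $x$, then
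$$g(x)\ge2q(y)-g(2y-x)\ge q(x)-|x-y|^2-\tfrac18b^2\ge q(x)-\tfrac38b^2.$$
Finally, for any unit vector $v$ we have $b\,a\cdot v\le g(x+bv)-g(x)\le b\,x\cdot v+b^2$. ∎

*Lemma 2:* $0<\gamma_n\le(n/2)^{n/2}$, and $\gamma_1=1/\sqrt2$.

*Proof:* By Lemma 1, the points of $\Lambda_{\sqrt2}$ in $Q_{r+3}$ form a design of radius $r$. Letting $r\to\infty$ gives the upper bound.

Suppose that $x\in Q_r$ is at distance $\sigma$ from a design of radius $r$. The function $q(z)+\frac12\max(0,\sigma^2-|z-x|^2)$ is the maximum of $q$ and an affine function, and it equals $q$ on the design. Hence $\sigma\le\sqrt2$. The balls of radius $\sqrt2$ about the design points thus cover $Q_r$, and $\gamma_n>0$.

Now let $n=1$ and let $D$ be a design of radius $r$. Translation changes $q$ by an affine function, so a union $D'$ of $m$ translates of $D$ is a design of radius $mr$. Let $x_0<\dots<x_N$ be its points in $Q_{mr}$, and put $l_i=x_i-x_{i-1}$. By the covering property,
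$$\sum_{i=2}^{N-1}l_i\ge2mr-O(1)\quad\text{as }m\to\infty.$$

Take the maximum of the lines joining consecutive points of the graph of $q$ over $D'$. For $2\le i\le N-1$, compare it with the maximum obtained by omitting the line over $[x_{i-1},x_i]$. Both functions equal $q$ on $D'$. The slope of the first jumps by $p=(l_{i-1}+l_i)/2$ at $x_{i-1}$ and by $p'=(l_i+l_{i+1})/2$ at $x_i$. Their largest difference on $[x_{i-1},x_i]$ is $l_i/(1/p+1/p')$, and this must be at most 1. Therefore
$$l_i^2\le\frac{2l_i}{l_{i-1}+l_i}+\frac{2l_i}{l_i+l_{i+1}}.$$
Summing over $2\le i\le N-1$ gives $\sum l_i^2\le2N$, so $\sum l_i\le\sqrt2N\le\sqrt2\,m\,\#D$. Letting $m\to\infty$ gives $\#D/(2r)\ge1/\sqrt2$. ∎

## III. A Formal Definition of the Certification Problem

A *body* is a nonempty compact convex subset of $\mathbb R^d$. Probing a body $S$ in the unit direction $u$ returns $H_S(u)=\max_{x\in S}x\cdot u$. The Hausdorff distance between two bodies is the maximum difference of their support functions over unit vectors.

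Let $X$ be the finite set of directions probed. A body is *consistent* if its support function equals $H_S$ on $X$. All consistent bodies lie in
$$R=\{x:\ x\cdot u\le H_S(u)\text{ for all }u\in X\},$$
and $R$ is itself consistent when it is bounded.

*Definition:* $X$ is a *$\delta$-certificate* for $S$ if any two consistent bodies are within Hausdorff distance $\delta$. Equivalently, $R$ is within distance $\delta$ of every consistent body. The least size of a $\delta$-certificate is denoted $\mathrm{Ver}(S,\delta)$.

A *strategy* chooses each direction from the earlier answers and stops only when it holds a certificate. It therefore makes at least $\mathrm{Ver}(S,\delta)$ probings, even if it is randomized or has been told $S$.

In the plane this is the problem of [10]. The following is a restatement of their Theorem 2, with a short proof for completeness.

*Theorem 1 [10]:* For $d=2$, some set is within distance $\varepsilon$ of all consistent bodies if and only if $X$ is a $2\varepsilon$-certificate.

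*Proof:* Necessity is the triangle inequality. Conversely, let $X$ be a $2\varepsilon$-certificate, so that $R$ is bounded. Let $v_i$ be the intersections of consecutive probe lines, in cyclic order and with repetitions allowed.

Let $u$ lie between the normals of the two lines meeting at $v_i$. Then $H_R(u)=u\cdot v_i$. Every consistent body meets both $[v_{i-1},v_i]$ and $[v_i,v_{i+1}]$, so its support value is at least $\max(u\cdot v_{i-1},u\cdot v_{i+1})$. The consistent body $\mathrm{conv}\{v_j:j\ne i\}$ attains this value. The polygon whose vertices are the midpoints $(v_j+v_{j+1})/2$ has support value halfway between these two extremes, which differ by at most $2\varepsilon$. ∎

We work in $2d$ *charts*, one for each signed coordinate vector $e$. Identify $e^\perp$ with $\mathbb R^n$ and put
$$f(t)=H_S(e+t),\qquad w(t)=\sqrt{1+|t|^2},\qquad\Omega=[-1,1]^n.$$
The function $f$ is convex on $\mathbb R^n$, and one probing evaluates it at any chosen point. Chart functions of consistent bodies are called *consistent functions*. The $2d$ copies of $\Omega$ cover all directions and have disjoint interiors. So $X$ is a $\delta$-certificate exactly when, in every chart, consistent functions differ by at most $\delta w(t)$ at each $t\in\Omega$.

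By Alexandrov's theorem [16], almost every $t$ is *regular*, meaning that
$$f(t+v)=f(t)+\nabla f(t)\cdot v+\tfrac12v^TA(t)v+o(|v|^2)$$
with $A(t)$ positive semidefinite. In the corresponding direction $u=(e+t)/w(t)$, define $\rho(u)$ as the determinant of the Hessian of $H_S$ restricted to $u^\perp$. Homogeneity gives $\det A=\rho\,w^{-n-2}$, and $du=w^{-n-1}dt$. Hence
$$\Phi(S)=\sum_{\text{charts}}\int_\Omega w^{-n/2}\sqrt{\det A}\;dt. \tag{2}$$

## IV. A Lower Bound on the Number of Probings Required for a Given Body

Near a regular point, a magnified certificate should resemble a design. The difficulty is that a certificate may contain tight clusters of directions, on which the second order expansion says little. We handle them by shrinking each cluster further.

Fix $r\ge1$, and put
$$b=\sqrt r,\qquad W=Q_{r+5b},\qquad Z=\Lambda_b\cap W.$$
As $r\to\infty$, we have $|W|\sim(2r)^n$ and $\#Z=o(r^n)$.

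*Lemma 3:* Let $X_j$ be $\delta_j$-certificates for $S$, where $\delta_j\to0$. Let $t$ be regular with $A(t)$ positive definite, and put $T_j(t)=\sqrt{\delta_jw(t)}\,A(t)^{-1/2}$. If $m_j(t)$ is the number of directions of $X_j$ in the window $t+T_j(t)W$, then
$$\liminf_j m_j(t)\ge\gamma_n(2r)^n-\#Z.$$

*Proof:* We may assume that the lower limit is finite, and pass to a subsequence on which $m_j(t)$ equals it. Use the coordinate $z$ for the point $t+T_j(t)z$. Normalize chart functions by subtracting the tangent function of $f$ at $t$ and dividing by $\delta_jw(t)$.

The normalized versions $f_j$ of $f$ converge to $q$ uniformly on bounded sets. Consequently their subgradients at $z$ converge to $z$, uniformly on $W$ [13, Theorem 24.5]. Two normalized consistent functions differ by at most $1+o(1)$ on $W$.

*Shrinking the clusters.* Let $Y_j\subset W$ consist of $Z$ and the directions of $X_j$ in the window. On a further subsequence, $\#Y_j=m$ is constant and the points, suitably numbered, converge. The points of $Z$ keep their numbers. Write $c(y)$ for the limit associated with $y\in Y_j$, and call points with the same limit *mates*.

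For each $j$, compactness gives $s_j\in(0,1]$ with the following property. If $y\in Y_j$, $|v|\le b$, and
$$v\cdot(z-y)\le\tfrac12s_j|z-y|^2\quad\text{for all mates $z$ of }y, \tag{3}$$
then some $\bar v$ with $|\bar v-v|\le1/j$ satisfies $\bar v\cdot(z-y)\le0$ for all these mates. Put
$$y'=c(y)+s_j(y-c(y)),\qquad Y_j'=\{y':y\in Y_j\}.$$
Then $|y'-y|\to0$ and $Z\subset Y_j'$.

Let $g$ be any convex function equal to $q$ on $Y'_j$. We construct a normalized consistent function within $o(1)$ of $g$ on $Q_r$. All error terms will be uniform in $g$. The construction has three ingredients.

(a) Let $y\in Y_j\cap Q_{r+b}$. Choose $a\in\partial g(y')$ and put $v=a-y'$. Lemma 1 gives $|v|\le b$. Since $g=q$ on $Y_j'$,
$$v\cdot(z'-y')\le\tfrac12|z'-y'|^2\quad\text{for all }z\in Y_j. \tag{4}$$
For mates this is (3), so $\bar v$ is available. With $\xi\in\partial f_j(y)$ and $\theta_j\in[0,1]$, define
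$$\ell_y(z)=f_j(y)+\bigl(\xi+(1-\theta_j)\bar v\bigr)\cdot(z-y).$$
Then $\ell_y\le f_j$ at the mates of $y$, with equality at $y$. At any other $z\in Y_j$, (4) gives
$$f_j(z)-\ell_y(z)\ge\tfrac12\theta_j|c(z)-c(y)|^2-o(1).$$
The distinct limits are a fixed distance apart. We may therefore let $\theta_j\to0$ so slowly that $\ell_y\le f_j$ on all of $Y_j$ for large $j$. On $W$, the function $\ell_y$ is within $o(1)$ of an affine function supporting $g$ at $y'$.

(b) For each $x\in Q_r$, take an affine function supporting $g$ at $x$. Its slope is bounded by Lemma 1, and it is at most $q$ on $Y_j'$. Lowering it by a suitable $o(1)$ gives an affine function $\lambda_x$ with $\lambda_x\le f_j$ on $Y_j$.

(c) Let $\phi$ be the supremum of the affine functions supporting $f_j$ at points of $W\setminus Q_{r+b}$. Then $\phi\le f_j$, with equality on $W\setminus Q_{r+b}$. On $Q_r$ we have $\phi\le q-b^2/2+o(1)\le g$, by Lemma 1.

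Let $\tilde g$ be the supremum on $W$ of $\phi$, all the $\ell_y$, and all the $\lambda_x$. It is convex, equals $f_j$ on $Y_j$, and is within $o(1)$ of $g$ on $Q_r$.

It also equals $f_j$ near the boundary of $W$. Indeed, by Lemma 1, an affine function supporting $g$ at a point $x$ in or near $Q_{r+b}$ is at most
$$q(z)+\tfrac18b^2+b|z-x|-\tfrac12|z-x|^2.$$
This is below $q(z)-b^2$ when $|z-x|\ge3b$, which holds for $z$ near the boundary of $W$.

Replace $f_j$ by $\tilde g$ in the window, undo the normalization, and leave $H_S$ unchanged in all other directions. The resulting positively homogeneous function is continuous, and locally convex away from the origin. It is therefore convex, and is the support function of a body consistent with $X_j$.

It follows that any two convex functions equal to $q$ on $Y_j'$ differ by at most $1+o(1)$ on $Q_r$. For any $\kappa>1$ and large $j$, the set $\kappa^{-1}Y_j'$ is then a design of radius $r/\kappa$. Hence $m\ge\gamma_n(2r)^n$, while $m\le m_j(t)+\#Z$. ∎

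*Theorem 2:* For every body $S$,
$$\liminf_{\delta\to0}\ \delta^{n/2}\,\mathrm{Ver}(S,\delta)\ge\gamma_n\Phi(S).$$

*Proof:* Take certificates $X_j$ with $\delta_j\to0$, and fix a chart. Let $E$ be a compact set of regular points in the interior of $\Omega$, on which $A$ is continuous and positive definite. Write $W_j(t)=t+T_j(t)W$.

For a given $y$, all $t\in E$ with $y\in W_j(t)$ lie within $O(\sqrt{\delta_j})$ of $y$. By uniform continuity, their matrices $T_j(t)$ agree up to factors $I+o(1)$. So, uniformly in $y$,
$$\int_E\frac{\mathbf 1[y\in W_j(t)]}{|W_j(t)|}\,dt\le1+o(1).$$
For large $j$ all these windows lie in the interior of $\Omega$. Let $N_j$ be the number of directions of $X_j$ in that interior. Summing over them gives
$$(1+o(1))\,\delta_j^{n/2}N_j\ge\frac1{|W|}\int_Em_j(t)\,w^{-n/2}\sqrt{\det A}\;dt.$$
Apply Fatou's lemma and Lemma 3, and then let $r\to\infty$. This yields
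$$\liminf_j\delta_j^{n/2}N_j\ge\gamma_n\int_Ew^{-n/2}\sqrt{\det A}\,dt.$$
By Lusin's theorem, such sets $E$ exhaust $\{t\in\Omega:\det A(t)>0\}$ up to a null set. Sum over the charts and use (2). ∎

## V. Reducing the Uncertainty on a Small Set of Directions

The strategy will use designs wherever the body looks quadratic. Elsewhere it needs a method that works for every body and is cheap on sets of small volume. From now on, $C$ and $c$ denote positive constants depending only on $d$.

Assume that the $2d$ signed coordinate directions have been probed, and that the resulting box lies in the unit ball. Fix a chart, and let $U$ be the chart function of the current polytope $R$. It is known, convex and 1-Lipschitz, and it is the largest consistent function.

The *uncertainty* at $t$ is the supremum of the difference between two consistent functions at $t$. It is at most $h_0=2\sqrt d$ on $\Omega$, and probing never increases it.

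*Lemma 4:* Let $0<\eta\le1$, and let $E\subset\Omega$ be a finite union of nonoverlapping cubes of side at least $\sqrt\eta/2$. The uncertainty can be reduced to at most $\eta$ on $E$, deterministically, with at most
$$C\eta^{-n/2}|E|^{1/(n+1)}$$
probings.

*Proof:* Suppose that the uncertainty on $E$ is at most $h$, where $\eta<h\le h_0$. We show how to halve this bound.

*Local norms.* Put $F=U+q$. For $x\in E$ define
$$P_x=\{p:\ F(z)\ge F(x)+p\cdot(z-x)-h\ \text{ for all }z\}.$$
This convex set contains the ball of radius $\sqrt{2h}$ about any $\xi\in\partial F(x)$. Since $U$ is 1-Lipschitz, $P_x$ lies in the ball of radius $1+\sqrt{2h}$ about $x$. Define the norm
$$\|v\|_x=h^{-1}\max_{p,p'\in P_x}(p-p')\cdot v,$$
with unit ball $B_x$. For $\xi\in\partial F(x)$ we claim that
$$0\le F(x+v)-F(x)-\xi\cdot v\le h\qquad(v\in B_x). \tag{5}$$

Suppose that the middle expression, call it $\psi$, exceeds $h$. Take $p\in\partial F(x+v)$ and put $\sigma=(p-\xi)\cdot v\ge\psi$. For all $z$,
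$$F(z)\ge F(x)+p\cdot(z-x)-(\sigma-\psi).$$
For $\theta$ slightly larger than $h/\sigma$, we have $\theta<1$ and $\theta(\sigma-\psi)\le h$. Thus $\xi+\theta(p-\xi)\in P_x$, and $\|v\|_x\ge\theta\sigma/h>1$. This proves (5).

*The probings.* Choose centers $x_1,x_2,\ldots$ in $E$, each outside all the earlier regions $x_i+\frac12B_{x_i}$, until these regions cover $E$. In each region, probe a $\frac1{32}$-net for the norm $\|\cdot\|_{x_i}$. Such a net can be chosen with at most $33^n$ points.

Let $g$ be consistent, and let $\ell$ be an affine function supporting $F$ at $x_i$. By (5), the convex function $g+q-\ell$ is at most $h$ on $x_i+B_{x_i}$. It is at least $-h$ at $x_i$, so by reflection it is at least $-3h$ on that ball. It is therefore $8h$-Lipschitz for $\|\cdot\|_{x_i}$ on the region $x_i+\frac12B_{x_i}$. Two consistent functions that agree on the net differ there by at most $2\cdot8h/32=h/2$.

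*Counting the centers.* Fix $\tau\in(0,1]$, and let $E_h$ be the $\sqrt h$-neighborhood of $E$.

First consider centers with $\operatorname{diam}P_{x_i}\le\sqrt h/\tau$. For these, $\|v\|_{x_i}\le|v|/(\tau\sqrt h)$, so they are more than $\tau\sqrt h/2$ apart. Their number is at most $C\tau^{-n}h^{-n/2}|E_h|$.

For every other center, $P_{x_i}$ contains a ball of radius $\sqrt{2h}$ and has diameter greater than $\sqrt h/\tau$. Hence $|P_{x_i}|\ge c\,h^{n/2}/\tau$. Let $P_i'$ be $P_{x_i}$ shrunk by the factor $\frac12$ about its centroid. We show that no point $y$ lies in more than $C$ of the sets $P_i'$.

Let $\Sigma$ be the convex set on which $F(z)-y\cdot z$ exceeds its minimum by at most $3h$. If $y\in P_i'$, then
$$x_i+B_{x_i}\ \subset\ \Sigma\ \subset\ x_i+8(n+1)B_{x_i}. \tag{6}$$
For the first inclusion, note that $x_i$ has excess at most $h$, because $y\in P_{x_i}$. Moving by $v\in B_{x_i}$ adds at most $h+(\xi-y)\cdot v\le2h$, by (5).

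For the second inclusion, let $z\in\Sigma$. Then $(p-y)\cdot(z-x_i)\le4h$ for all $p\in P_{x_i}$. The centroid of a convex body in $\mathbb R^n$ is at least $1/(n+1)$ of the width away from each supporting hyperplane [16]. The point $y$ is at least half as far away. Hence $h\|z-x_i\|_{x_i}\le8(n+1)h$.

By (6), the centers with $y\in P_i'$ lie in $\Sigma$. They are $\frac1{32(n+1)}$-separated in the norm whose unit ball is $\Sigma-\Sigma$, so there are at most $C$ of them. All the $P_i'$ lie in a ball of radius $C$. Comparing volumes shows that there are at most $C\tau h^{-n/2}$ centers of the second kind.

In particular, the selection of centers terminates. Take $\tau=\min(1,|E_h|^{1/(n+1)})$, and note that $|E_h|\le C$ and $|E_h|\le C(h/\eta)^{n/2}|E|$. The halving step costs at most
$$Ch^{-n/2}|E_h|^{1/(n+1)}\le C\eta^{-n/2}|E|^{1/(n+1)}(h/\eta)^{-n^2/(2n+2)}.$$
Sum this geometric series over the values $h=h_0,h_0/2,\ldots$ that exceed $\eta$. ∎

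## VI. The Probing Strategy

The strategy estimates the Hessian on a coarse grid, lays down affine copies of an almost optimal design, and passes whatever remains to Lemma 4. The designs need a safety margin. The margin must tend to zero, but the rate at which it may do so depends on the unknown body. The strategy therefore adjusts it according to the failures seen so far.

For each integer $k\ge1$, fix a design $D_k$ of radius $r_k$ with
$$\#D_k\le(\gamma_n+1/k)(2r_k)^n.$$
For $n=1$, equally spaced points serve.

Begin by probing the $2d$ signed coordinate directions. If the resulting box has diameter at most $\delta$, stop. Otherwise translate and scale so that the box is centered at the origin and has diameter 1. We continue to write $\delta$ for the scaled tolerance, so $\delta<1$.

Put $J=\lceil\delta^{-1/4}\rceil$ and $\Delta=2/J$. Divide $\Omega$ into $J^n$ cubical *cells* of side $\Delta$. Divide each cell into $J^n$ cubical *blocks*, whose side lies between $\sqrt\delta/2$ and $2\sqrt\delta$. For a cell $\Gamma$, let $w_\Gamma=\min_\Gamma w$. Perform the following three stages in each chart.

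**Stage 1.** Use Lemma 4 to reduce the uncertainty on $\Omega$ to $\Delta^3$. On each cell $\Gamma$, find a best uniform approximation to $U$ by a convex polynomial of degree at most two, and denote its Hessian by $A_\Gamma$. *Accept* the cell if the approximation error plus $\Delta^3$ is at most $\Delta^2/100$.

**Stage 2.** Treat the cells one at a time. Let $\beta$ be $\delta$ plus the volume of the blocks declared bad so far in this chart. Treat the next cell $\Gamma$ at *level* $k=\lceil1/\beta\rceil$, as follows.

- If $\Gamma$ was not accepted, declare all its blocks bad and go to the next cell.
- Otherwise put $T=\sqrt{\delta w_\Gamma}\,(A_\Gamma+I/k)^{-1/2}$. Consider the *tiles* $a+TQ_{r_k}$, with $a\in2r_kT\mathbb Z^n$, that are contained in $\Gamma$. For each tile, probe the points $a+TD_k$.
- A tile *passes* if the values
$$q(z)-\frac{f(a+Tz)}{\delta w_\Gamma},\qquad z\in D_k, \tag{7}$$
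are the values of some convex function on $\mathbb R^n$.
- Declare bad every block of $\Gamma$ that is not covered by passing tiles.

**Stage 3.** Use Lemma 4 to reduce the uncertainty to $\delta$ on the union of the bad blocks.

The result is a $\delta$-certificate. To see this, suppose that a tile passes, and let $\phi$ be a convex function with the values (7). For every consistent $g$, the function
$$\frac{g(a+Tz)}{\delta w_\Gamma}+\phi(z)$$
is convex and equals $q$ on $D_k$. By the definition of a design, the uncertainty on the tile is at most $\delta w_\Gamma\le\delta w$. On the bad blocks it is at most $\delta\le\delta w$ after Stage 3.

## VII. An Upper Bound on the Number of Probings Required for an Arbitrary Convex Body

Let $N(S,\delta)$ be the number of probings made by the strategy.

*Theorem 3:* Let $d\ge2$ and $n=d-1$. For every body $S\subset\mathbb R^d$ and every $\delta>0$, the strategy produces a $\delta$-certificate with
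$$N(S,\delta)\le C\,(1+\operatorname{diam}S/\delta)^{n/2}.$$
For every fixed $S$,
$$\lim_{\delta\to0}\delta^{n/2}N(S,\delta)=\lim_{\delta\to0}\delta^{n/2}\,\mathrm{Ver}(S,\delta)=\gamma_n\Phi(S)<\infty.$$

*Proof:* If $S$ is a point, the strategy stops after $2d$ probings and $\Phi(S)=0$. Otherwise, the initial box has positive diameter, at most $\sqrt d\operatorname{diam}S$. Scaling $S$ by $\kappa$ multiplies $\Phi(S)$ by $\kappa^{n/2}$. We may therefore work in the normalized units and consider one chart at a time.

*The uniform bound.* We first show that
$$\sum_{\Gamma\text{ accepted}}|\Gamma|\det(A_\Gamma+I)\le C. \tag{8}$$
On an accepted cell, $f+q$ is within $\Delta^2/100$ of a quadratic $\hat q$ with Hessian $A_\Gamma+I$. Let $x$ lie in the concentric cube of half the side, and put $p=\nabla\hat q(x)$. On the boundary of $\Gamma$, the function $\hat q(z)-p\cdot z$ exceeds its value at $x$ by at least $\Delta^2/32$. Hence $f(z)+q(z)-p\cdot z$ attains its minimum in the interior of $\Gamma$.

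These slopes $p$ fill a set of volume $2^{-n}|\Gamma|\det(A_\Gamma+I)$. The sets for different cells are disjoint, since $f+q$ is strictly convex. They all lie in the ball of radius $1+\sqrt n$. This proves (8).

Stage 1 costs at most $C\Delta^{-3n/2}\le C\delta^{-3n/8}$. Dividing the volume of a cell by that of a tile shows that an accepted cell at level $k$ costs at most
$$\delta^{-n/2}(\gamma_n+1/k)\,|\Gamma|\,w_\Gamma^{-n/2}\sqrt{\det(A_\Gamma+I/k)} \tag{9}$$
in Stage 2. By (8) and the Cauchy–Schwarz inequality, these costs total at most $C\delta^{-n/2}$. Finally, let $\beta^*$ be the last value of $\beta$. Stage 3 costs at most
$$C\delta^{-n/2}(\beta^*)^{1/(n+1)}. \tag{10}$$
Since $\beta^*\le1+2^n$, the uniform bound follows.

*The Hessian estimates.* Now fix $S$ and let $\delta\to0$ along any sequence. Discard the null set of points that lie on a block boundary for some term of the sequence. Let $t\in\Omega$ be regular, and let $\Gamma(t)$ be its cell.

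The Taylor polynomial of $f$ at $t$ is convex. It approximates $f$ on $\Gamma(t)$ within $o(\Delta^2)$, and hence does the same for the function $U$ of Stage 1. The fitted polynomial does at least as well. Therefore $\Gamma(t)$ is eventually accepted. Moreover, the two polynomials differ by $o(\Delta^2)$ on a cube of side $\Delta$, so
$$A_{\Gamma(t)}\to A(t). \tag{11}$$

*A fixed level fails on little volume.* Let $\beta_k$ be the total volume of bad blocks that would result if every cell were treated at level $k$. We claim that $\beta_k\to0$ for each fixed $k$.

Blocks, level-$k$ tiles and the probed copies of $D_k$ all lie within $O_k(\sqrt\delta)$ of their centers. Except for points in a set of volume $O_k(\sqrt\delta/\Delta)=o(1)$ near the cell boundaries, the block of a point in an accepted cell is covered by tiles contained in that cell.

Let $t$ be regular, and consider the tiles that meet its block. By (11) and the expansion at $t$, the values (7) are, uniformly over these tiles,
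$$\tfrac12z^T(I+kA(t))^{-1}z+(\text{an affine function of }z)+o(1).$$
The quadratic form is positive definite. Its tangent function at any point of $D_k$ lies strictly below it at the other points of the finite set $D_k$. Shift each tangent function to pass through the perturbed value at its own point. For small perturbations, the maximum of the shifted functions is a convex function taking all the perturbed values.

Thus all these tiles eventually pass. Dominated convergence gives $\beta_k\to0$.

*The margin tends to zero.* Fix an integer $k_0$, and let $\delta<1/k_0$. The cells begun while $\beta<1/k_0$ raise $\beta$ to at most $1/k_0+\Delta^n$. Every later cell has level at most $k_0$. Its bad blocks are determined by $f$, its Stage 1 fit and its level. Hence
$$\beta^*\le\frac1{k_0}+\Delta^n+\sum_{k\le k_0}\beta_k=\frac1{k_0}+o(1).$$
Since $k_0$ is arbitrary, $\beta^*\to0$. By (10), Stage 3 costs $o(\delta^{-n/2})$, as does Stage 1. Also, every level used is at least $1/\beta^*$, which tends to infinity.

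*The leading term.* Fix $k$. Eventually all levels are at least $k$. By (9), the cost of Stage 2 multiplied by $\delta^{n/2}$ is then at most
$$(\gamma_n+1/k)\int_\Omega\mathbf 1[\Gamma(t)\text{ accepted}]\;w_{\Gamma(t)}^{-n/2}\sqrt{\det(A_{\Gamma(t)}+I/k)}\;dt.$$
The integrands converge almost everywhere by (11), and they are bounded in $L^2(\Omega)$ by (8). They therefore converge in $L^1(\Omega)$, and the expression tends to the finite limit
$$(\gamma_n+1/k)\int_\Omega w^{-n/2}\sqrt{\det(A+I/k)}\;dt.$$
Let $k\to\infty$, using dominated convergence, and sum over the charts. By (2),
$$\limsup_{\delta\to0}\delta^{n/2}N(S,\delta)\le\gamma_n\Phi(S)<\infty.$$
Since $\mathrm{Ver}(S,\delta)\le N(S,\delta)$, Theorem 2 completes the proof. ∎

*Corollary:* Let $S$ be a fixed planar convex set of perimeter $L>0$. Run with $\delta=2\varepsilon$, the strategy yields a certified approximation with precision $\varepsilon$, and
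$$\lim_{\varepsilon\to0}\sqrt\varepsilon\,N(S,2\varepsilon)=\frac12\int_0^{2\pi}\sqrt{\rho(\theta)}\,d\theta\ \le\ \sqrt{\frac{\pi L}{2}}.$$
Equality holds exactly for discs. No method of producing certified approximations has a smaller lower limit on $S$.

*Proof:* Combine Theorems 1–3 with $\gamma_1=1/\sqrt2$. As a function of the angle, the support function satisfies $H_S+H_S''=\mu$, where $\mu$ is a nonnegative measure of total mass $L$ [16]. The density of the absolutely continuous part of $\mu$ is $\rho$. The Cauchy–Schwarz inequality gives $\int\sqrt\rho\le\sqrt{2\pi L}$. Equality holds exactly when $\mu$ is uniform, that is, when $S$ is a disc. ∎

## VIII. Discussion

For each fixed convex body with $\Phi(S)>0$, the number of probings used by the blind strategy is asymptotic to the least number that could verify the body. The leading term depends only on the curvature function $\rho$. Corners, flat faces and singular curvature affect only terms of lower order. When $\Phi(S)=0$, as for a polytope, Theorem 3 says that both numbers are $o(\delta^{-(d-1)/2})$, and makes no claim about their ratio.

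Several questions remain. The value of $\gamma_n$ is not determined here for $n\ge2$, and the strategy in those dimensions rests on designs whose existence comes from the definition of $\gamma_n$. The best constant in a bound that is uniform over all bodies is a separate problem, since the worst body may vary with the tolerance. For $d\ge3$ we have measured precision by the circumscribed polytope. In the plane, Theorem 1 halves this error by using the midpoints of the sides, and we have not proved an analogue in higher dimensions. Finally, it would be useful to know how much measurement error can be allowed without changing the leading term.
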